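# Super-linear Root Finding and Rectifiability in Geodesic Doubling Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when equations $F(x)=y$, with $F:\mathbb M\to\mathbb R^n$ merely Lipschitz, can be solved super-linearly. The space $\mathbb M$ is complete and geodesic and carries a doubling measure. Convergence is required locally, at almost every regular solution, in the multi-step Q-sense for the best point found so far.

If $\mathbb M$ is rectifiable, one derivative-free Newton-type method achieves this for all $F$. It reduces the error by the factor $k^{-k/(n+2)}$ in $k$ iterations, which is optimal up to the constant in the exponent. If $\mathbb M$ is not rectifiable, every almost everywhere regular equation has an arbitrarily small random Lipschitz perturbation that defeats every method. At a set of solutions of positive measure, it forces arbitrarily long phases of at best linear convergence, even for methods with unlimited memory, randomization and derivative information. Together these results characterize rectifiability algorithmically.

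## Geometry

Throughout, $(\mathbb M,d)$ is a complete geodesic metric space with more than one point, $B(x,r)$ is a closed ball, and $\mu$ is a Borel measure with

$$0<\mu(B(x,2r))\le C_\mu\,\mu(B(x,r))<\infty\qquad(x\in\mathbb M,\ r>0).$$

We put $Q=\log_2C_\mu$ and use the following standard facts [7]. Balls are compact and connected, the Hausdorff dimension of $\mathbb M$ is at most $Q$, and the Vitali covering and Lebesgue density theorems hold. There are $C,\alpha>0$ with

$$\mu(B(x,s))\le C(s/r)^\alpha\mu(B(x,r))\qquad(0<s\le r<\operatorname{diam}\mathbb M),\tag{1}$$

so $\mu$ has no atoms. If $x$ is a density point of $K$, then

$$d(y,K)=o(d(y,x))\qquad(y\to x).\tag{2}$$

**Definition 1** *A* chart *is a compact set $K\subseteq\mathbb M$ with a Lipschitz mapping $\varphi:\mathbb M\to\mathbb R^N$, $N\ge1$, such that $\varphi|_K$ is bi-Lipschitz and $\varphi_*(\mu|_K)$ is absolutely continuous with respect to Lebesgue measure.*

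Fix a maximal family $(K_i,\varphi_i)$ of disjoint charts of positive measure. It is countable, and its union $\mathbb M_r$ contains almost all of every chart. The space is *rectifiable* if $\mu(\mathbb M\setminus\mathbb M_r)=0$.

**Definition 2** *A mapping $F:\mathbb M\to\mathbb R^n$ is* regular at $\bar x$ *if*

$$\liminf_{x\to\bar x}\frac{\|F(x)-F(\bar x)\|}{d(x,\bar x)}>0 .$$

This is strong metric subregularity. It holds at any zero where a Newton step is super-linear and has length bounded by a multiple of the residual.

**Lemma 1** *If $\mathbb M$ is rectifiable and $n\ge Q$, then some Lipschitz $\Phi:\mathbb M\to\mathbb R^n$ is regular almost everywhere.*

*Proof.* The chart dimensions satisfy $N_i\le Q$. Let all $\varphi_i$ vanish at one common point, and put $\Phi=\sum_ic_iS_i\varphi_i$. Here $c_i>0$, $\sum_i c_i\operatorname{Lip}\varphi_i<\infty$, and the $n\times N_i$ matrices $S_i$ have independent entries uniform in $[0,1]$.

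Fix $i$ and all matrices except $S_i$. On $K_i$ we have $\Phi=(\Gamma+c_iS_i)\circ\varphi_i$ for a Lipschitz $\Gamma:\mathbb R^{N_i}\to\mathbb R^n$ that does not depend on $S_i$. For almost every $x\in K_i$ the derivative $D\Gamma(\varphi_i(x))$ exists, and its sum with $c_iS_i$ is almost surely injective. By (2), $\Phi$ is then regular at $x$. Fubini's theorem finishes the proof. ∎

## Methods

Lower bounds require a notion of method that includes every local algorithm.

**Definition 3** *A* method *assigns to each starting point $z_0\in\mathbb M$ and each Lipschitz $G:\mathbb M\to\mathbb R^n$ a sequence of evaluation points $z_0,z_1,\dots$, called the* run, *with the following properties.*

(a) *For fixed $z_0$, each $z_j$ is a Borel function of $G$ in the topology of locally uniform convergence.*

(b) *The points $z_1,\dots,z_j$ do not change if $G$ is replaced by a Lipschitz mapping that agrees with $G$ near $z_0,\dots,z_{j-1}$.*

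*A* randomized method *also depends measurably on an independent random seed.*

A method may know $(\mathbb M,d,\mu)$ completely and remember its whole history. It may use any derivative or Newton differential determined by the germ of $G$ at an evaluation point. We will use one consequence of (b).

> **Locality.** If $G=G'$ outside a closed set $D$, then the two runs agree up to and including their first visit to $D$.

To solve $F(x)=F(\bar x)$, a method is run on $G=F-F(\bar x)$. Its error after the evaluation at $z_j$ is

$$e_j=\min_{i\le j}d(z_i,\bar x).$$

Using the best point so far prevents a method from withholding progress in order to appear faster later.

**Definition 4** *A method is* super-linear at $\bar x$ for $F$ *if, for every $z_0$ near $\bar x$, there is $p\in\mathbb N$ with $e_{j+p}=o(e_j)$. This includes the case where $e_j$ is eventually zero.*

## Main Result

**Theorem 1** *For a complete geodesic space with a doubling measure, the following are equivalent.*

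(a) *$\mathbb M$ is rectifiable.*

(b) *For some $n$, there is a Lipschitz mapping $\mathbb M\to\mathbb R^n$ that is regular almost everywhere, and there is a method that is super-linear at almost every regular point of every Lipschitz $F:\mathbb M\to\mathbb R^n$.*

Both directions hold in quantitative form.

**Theorem 2** *For every $n$ there is a method, using only function values, with the following property. For every Lipschitz $F:\mathbb M\to\mathbb R^n$, it is super-linear at almost every regular point $\bar x\in\mathbb M_r$. Started close enough to $\bar x$, it makes two initial evaluations and then produces iterates $x^k$ at a cost of at most $n+1$ evaluations each. With $d_k=d(x^k,\bar x)$ and $0/0=0$,*

$$\sum_{k\ge0}\Big(\frac{d_{k+1}}{d_k}\Big)^{n+2}\le1,\qquad d_k\le k^{-k/(n+2)}\,d_0\quad(k\ge1).\tag{3}$$

**Theorem 3** *There is $b>0$, depending only on $(\mathbb M,d,\mu)$ and $n$, with the following property. For every Lipschitz $\Phi:\mathbb M\to\mathbb R^n$ and every $\varepsilon>0$, there is a random $\varepsilon$-Lipschitz mapping $f$ such that, for every randomized method and every starting point, the run for $F=\Phi+f$ satisfies*

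$$e_j\ge j^{-bj}\quad\text{for all large }j,$$

*almost surely, for almost every $\bar x\in\mathbb M$.*

**Theorem 4** *Let $\Phi:\mathbb M\to\mathbb R^n$ be Lipschitz and regular on a subset of $\mathbb M\setminus\mathbb M_r$ of positive measure, and let $\varepsilon>0$. Then there are $\theta>0$, a set $A$ of positive measure, and a random $\varepsilon$-Lipschitz mapping $f$ such that $F=\Phi+f$ is regular on $A$ and the following holds. For every randomized method and every starting point, almost surely, for almost every $\bar x\in A$, all $e_j$ are positive and*

$$\limsup_{j\to\infty}\frac{e_{j+p}}{e_j}\ge\theta^p\qquad\text{for every }p\in\mathbb N.\tag{4}$$

*Proof of Theorem 1.* Lemma 1 and Theorem 2 show that (a) implies (b). Suppose (b) holds and (a) fails. Apply Theorem 4 to the mapping and the method from (b), with a countable dense set of starting points. For almost every $f$ and almost every $\bar x\in A$, all these runs satisfy (4). This contradicts (b). ∎

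Pinta [12, 13] obtains super-linear convergence in metric spaces from a given Newton differential with bounded inverses, extending the semismooth theory of Qi and Sun [14]. Those are sufficient conditions on the equation. Theorem 1 gives a necessary and sufficient condition on the space, with no differentiability assumption on the equation.

Kummer's example [6] shows that Newton's method can fail at an individual regular zero of a Lipschitz function. Worst-case and average-case bounds for smooth scalar equations appear in [16, 11]. The singular measures in [1, 2] support non-differentiable Lipschitz functions, but non-differentiability alone says nothing about an arbitrary algorithm. The main work in Theorem 4 is to obtain a lower bound for all methods.

## The Newton-type Method

For a chart $(K,\varphi)$, choose a Borel mapping $\psi:\mathbb R^N\to K$ such that $\varphi(\psi(u))$ is a point of $\varphi(K)$ nearest to $u$.

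The method evaluates $G(z_0)$ and selects the chart $K=K_i$ that contains more than half of the measure of $B(z_0,\|G(z_0)\|)$. It then evaluates $G$ at $x^0=\psi(\varphi(z_0))$. Given $x^k$, put $u=\varphi(x^k)$ and $r=\|G(x^k)\|$. Let $J$ be the matrix with columns

$$\frac{G(\psi(u+r\mathbf e_i))-G(x^k)}{r},\qquad i=1,\dots,N,$$

and let $J^\dagger$ be its pseudoinverse. Evaluate $G$ at

$$x^+=\psi\big(u-J^\dagger G(x^k)\big).$$

The next iterate $x^{k+1}$ is the point of least residual among these $N+1$ new points. If there is no suitable chart, or if the current residual is zero, the method stays at its current point.

This is Steffensen's method [17] in a chart. Its analysis rests on Dorronsoro's theorem [5]. For a Lipschitz mapping $\Gamma$ from $\mathbb R^N$ to a Euclidean space, let $r\beta_2(\bar u,r)$ be the least root mean square error of an affine approximation on the ball of radius $r$ around $\bar u$. The theorem implies that $\int_0^1\beta_2(\bar u,r)^2\,dr/r<\infty$ for almost every $\bar u$.

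Let $r\beta(\bar u,r)$ be the corresponding uniform error. The best mean square approximation has slope $O(\operatorname{Lip}\Gamma)$. Its error is therefore at least $r\beta/2$ on a fraction $\gtrsim\beta^N$ of the ball. Hence $\beta^{N+2}\lesssim\beta_2^2$, and

$$\int_0^1\beta(\bar u,r)^{N+2}\,\frac{dr}r<\infty\quad\text{for almost every }\bar u.\tag{5}$$

Since $\beta(\bar u,r)\le2\beta(\bar u,r')$ for $r\le r'\le2r$, (5) also gives $\beta(\bar u,r)\to0$.

*Proof of Theorem 2.* Fix a chart $(K,\varphi)$ of the chosen family, and extend $F\circ(\varphi|_K)^{-1}$ to a Lipschitz mapping $\tilde F$ on $\mathbb R^N$. Almost every $\bar x\in K$ is a density point for which $\bar u=\varphi(\bar x)$ satisfies (5) with

$$\Gamma=\big(\tilde F,\operatorname{dist}(\cdot,\varphi(K))\big).$$

Fix such a point at which $F$ is regular. Implicit constants may depend on $F$ and $\bar x$.

Near $\bar x$ we have $\|G(x)\|\asymp d(x,\bar x)$. By doubling and density, the method selects $K$ whenever $z_0\ne\bar x$ is close to $\bar x$. Also $\|\varphi(\psi(w))-\bar u\|\le2\|w-\bar u\|$, so

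$$d(\psi(w),\bar x)=O(\|w-\bar u\|).\tag{6}$$

In particular $d_0=O(d(z_0,\bar x))$.

Suppose that $d_k>0$ is small. For a suitable constant $C_1$, the ball $D$ of radius $C_1d_k$ around $\bar u$ contains $u$ and all $u+r\mathbf e_i$. Put $\beta=\beta(\bar u,C_1d_k)$.

The function $\operatorname{dist}(\cdot,\varphi(K))$ is nonnegative, vanishes at the centre of $D$, and is within $O(\beta d_k)$ of an affine function on $D$. It is therefore $O(\beta d_k)$ on $D$. Consequently there is a matrix $S$ such that, for $w\in D$,

$$G(\psi(w))=S(w-\bar u)+O(\beta d_k),\qquad \varphi(\psi(w))=w+O(\beta d_k).$$

Taking $w\in\partial D$ and using regularity gives $\|Sq\|\asymp\|q\|$ for $q\in\mathbb R^N$. In particular $N\le n$.

Since $\psi(u)=x^k$ and $r\asymp d_k$, we obtain $J=S+O(\beta)$. Thus $J$ is injective, $J^\dagger$ is bounded, and

$$u-J^\dagger G(x^k)=\bar u+O(\beta d_k).$$

All new points lie within $O(d_k)$ of $\bar x$, where residual and distance are comparable. By (6),

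$$d_{k+1}\le C_2\,\beta(\bar u,C_1d_k)\,d_k .$$

For a close start, induction gives $d_{k+1}\le d_k/2$. The intervals $(C_1d_k,2C_1d_k)$ are then disjoint, so

$$\sum_k\Big(\frac{d_{k+1}}{d_k}\Big)^{N+2}\lesssim\int_0^{2C_1d_0}\beta(\bar u,s)^{N+2}\,\frac{ds}s .$$

This proves the first inequality in (3) when $d_0$ is small. The second follows from the inequality of arithmetic and geometric means, as in the explicit quasi-Newton rates of [15].

Finally, the best error at the end of an iteration is comparable to the error of the new iterate. Any $2n+2$ consecutive evaluations after the initial two contain a complete iteration. Hence $e_{j+2n+2}=o(e_j)$. ∎

## Optimality of the Rate

From now on, all vectors $\xi$ with an index are independent and uniform in the unit ball of $\mathbb R^n$. Both lower bounds use the same observation. A random bump over the solution blurs the value $F(\bar x)$, and a method cannot remove this blur before it evaluates inside the bump.

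*Proof of Theorem 3.* Put $b=\max\{2,(2n+2)/\alpha\}$ and $s_t=(t!)^{-b}$. Let $\mathcal N_t$ be a maximal $s_t$-separated set. For $y\in\mathcal N_t$ put $\chi_{t,y}=\min\{1,(3-d(\cdot,y)/s_t)_+\}$, and define

$$f=a\sum_{t\ge1}t^{-2}s_t\sum_{y\in\mathcal N_t}\chi_{t,y}\,\xi_{t,y}.$$

The supports at each level have uniformly bounded overlap. So $f$ is $\varepsilon$-Lipschitz for all values of the coefficients if $a>0$ is small.

For each $t$, partition $\mathbb M$ into Borel cells with $B(y,s_t/3)\subseteq C_{t,y}\subseteq B(y,s_t)$. For $\bar x\in C_{t,y}$, let $j_t\le\infty$ be the index of the first visit of the run to $B(y,3s_t)$.

Fix a cell, the seed, and all coefficients except $\xi_{t,y}$. Let $F^\circ$ be $F$ with this coefficient set to zero. Draw the solution $X$ from normalized $\mu$ on the cell. Then

$$F(X)=F^\circ(X)+at^{-2}s_t\,\xi_{t,y}.$$

By locality, $j_t$ and $z_{j_t}$ can be computed from the run on $F^\circ-F(X)$. They are therefore functions of $F(X)$ alone.

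Given $X$, the vector $F(X)$ is uniform in a ball of radius $at^{-2}s_t$. That ball lies in a fixed ball of radius $O(s_t)$ around $F^\circ(y)$. Hence the law of $(X,F(X))$ is at most $O(t^{2n})$ times the law of $(X,W)$, where $W$ is uniform in the fixed ball and independent of $X$. By (1) and doubling, for large $t$,

$$\mathbb P\big(j_t<\infty,\ d(z_{j_t},X)\le4s_{t+1}\big)\lesssim t^{2n}\sup_z\frac{\mu(C_{t,y}\cap B(z,4s_{t+1}))}{\mu(C_{t,y})}\lesssim t^{2n-b\alpha}\le t^{-2}.$$

Sum over the cells that meet a given bounded set and apply the Borel–Cantelli lemma. Almost surely, for almost every $\bar x$, only finitely many of these events occur.

If $j_{t+1}<\infty$, then $d(z_{j_{t+1}},\bar x)\le4s_{t+1}\le s_t$. Thus $j_{t+1}\ge j_t$, and finite equality occurs for only finitely many $t$. So $j_t\ge t-t_0$ for some $t_0$. Since $e_j>s_t$ for $j<j_t$, we get $e_j\ge s_{j+t_0+1}\ge j^{-bj}$ for large $j$. ∎

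## Unrectifiable Spaces

The preceding perturbation fades at small scales, because its Lipschitz constants are summable. Theorem 4 requires noise of fixed relative size at infinitely many scales. We place it in directions in which $\Phi$ varies but can be made almost constant near most of the measure.

Two published results supply these directions. The first combines Theorem 1.1 and Lemmas 4.12 and 7.5 of Alberti and Marchese [1]. The functions $\omega$ in it go back to Alberti, Csörnyei and Preiss.

**Proposition 1** *For every finite Borel measure $\nu$ on $\mathbb R^n$ there is a Borel field of linear subspaces $V_\nu(u)$ with the following properties.*

(a) *Every Lipschitz function on $\mathbb R^n$ is differentiable along $V_\nu(u)$ at $\nu$-almost every $u$.*

(b) *Let $0<\delta\le1/4$, let $\mathbf e$ be a unit vector, and let $K$ be a Borel set with $|\langle\mathbf e,q\rangle|\le\delta\|q\|$ for all $u\in K$ and $q\in V_\nu(u)$. For every $\eta>0$ there is a smooth $\omega:\mathbb R^n\to[0,\eta]$ such that $\|\nabla\omega-\mathbf e\|\le2$ everywhere, and $\|\nabla\omega-\mathbf e\|\le3\delta$ on $K$ outside a set of $\nu$-measure less than $\eta$.*

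The second is the converse of Rademacher's theorem, due to De Philippis and Rindler [4].

**Proposition 2** *If every Lipschitz function on $\mathbb R^N$ is differentiable almost everywhere with respect to a Radon measure, then that measure is absolutely continuous.*

### Transversal directions

Let $\Phi$ be as in Theorem 4. After multiplying $\Phi$ and $\varepsilon$ by a constant, we can find a compact $A_0\subseteq\mathbb M\setminus\mathbb M_r$ of positive measure and a bounded open $U_1\supseteq A_0$ with

$$\|\Phi(x)-\Phi(y)\|\ge d(x,y)\qquad(x\in A_0,\ y\in U_1).\tag{7}$$

Let $L\ge1$ be a Lipschitz constant of $\Phi$. We may assume $\varepsilon\le1/2$, so that every $\varepsilon$-Lipschitz perturbation of $\Phi$ is regular on $A_0$.

Put $\nu=\Phi_*(\mu|_{A_0})$ and $V(x)=V_\nu(\Phi(x))$. Let $P(x)$ be the orthogonal projection onto $V(x)^\perp$.

**Lemma 2** *For almost every $x\in A_0$, the mapping $h=P(x)\Phi$ has the following properties.*

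(a) *$\tau(x):=\limsup_{y\to x}\|h(y)-h(x)\|/d(y,x)>0$.*

(b) *Let $\eta>0$ and let $R$ be sufficiently small. For all $y\in B(x,R)$ and $\zeta\in h(B(x,R))$, there is $w\in A_0$ with*

$$\|\Phi(w)-\Phi(y)-(\zeta-h(y))\|\le\eta R.$$

Part (b) is a form of the known splitting of blow-ups along $V$. Compare [3].

*Proof.* (a) Suppose $\tau=0$ on a set of positive measure. Then there are a compact $K\subseteq A_0$ of positive measure and an orthogonal projection $\pi$ onto a subspace $W$ such that, for $x,y\in K$,

$$\|P(x)-(I-\pi)\|\le\frac1{4L},\qquad\|P(x)(\Phi(y)-\Phi(x))\|\le\frac{d(x,y)}4 .$$

By (7), $\varphi=\pi\Phi$ satisfies $\|\varphi(x)-\varphi(y)\|\ge d(x,y)/2$ on $K$. In particular $W\ne\{0\}$. Moreover, $\pi$ maps $V(x)$ isomorphically onto $W$.

Let $\gamma:W\to\mathbb R$ be Lipschitz. Proposition 1(a), applied to $\gamma\circ\pi$, shows that $\gamma$ is differentiable at $\varphi(x)$ for almost every $x\in K$. By Proposition 2, $(K,\varphi)$ is a chart. This contradicts $K\cap\mathbb M_r=\emptyset$.

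(b) The function $\gamma=\operatorname{dist}(\cdot,\Phi(A_0))$ is minimal on $\Phi(A_0)$. By Proposition 1(a), for almost every $y\in A_0$,

$$\gamma(\Phi(y)+q)=o(\|q\|)\qquad(q\in V(y)).$$

By the theorems of Egorov and Lusin, almost all of $A_0$ is covered by countably many compact sets $K$ on which this estimate is uniform and $P$ is continuous. Let $x\in K$ be a density point.

Given $y'\in B(x,R)$ and $q\in V(x)$ with $\|q\|\le2LR$, use (2) to choose $y''\in K$ within $o(R)$ of $y'$. Projecting $q$ onto $V(y'')$ changes it by $o(R)$. Hence $\gamma(\Phi(y')+q)=o(R)$, uniformly in $y'$ and $q$.

Now take $y'$ with $h(y')=\zeta$, and $q=(I-P(x))(\Phi(y)-\Phi(y'))$. Then $\Phi(y')+q=\Phi(y)+\zeta-h(y)$, which proves (b). ∎

Choose a compact $A_1\subseteq A_0$ of positive measure on which $P$ is continuous, Lemma 2 holds, and $\tau>\tau_0$ for some $\tau_0>0$. Fix the constants

$$L'=2\sqrt nL,\qquad a=\frac\varepsilon{2L'},\qquad C_*=\Big(\frac{7L}a\Big)^n,$$

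$$m=\lceil16C_*^2\rceil,\qquad\lambda=\frac1{10m},\qquad\kappa=C_\mu^{-3}\Big(\frac\lambda{108L}\Big)^Q .$$

Also fix an integer $T_0\ge5$ with $2^{-T_0}\le\tau_0$.

### Noise in one ball

For an integer $T\ge T_0$ and a ball $B=B(x,R)$ with $x\in A_1$, put

$$h=P(x)\Phi,\qquad r=(\kappa/2)^TR,\qquad s_t=\lambda^tr .$$

Call $B$ *$T$-admissible* if $R\le1$, $B\subseteq U_1$, $\operatorname{diam}h(B)\ge\tau_0R$, and Lemma 2(b) holds with $\eta R=s_T/4$. Every point of $A_1$ is the centre of arbitrarily small $T$-admissible balls. Fix one of them.

We build an $m$-ary forest of depth $T$ whose nodes $v$ carry points $\zeta_v\in h(B)$. The roots carry a maximal $5r$-separated subset of $h(B)$. The children of a node $v$ of depth $|v|=t<T$ carry points of $h(B)$ at distances $is_t/(2m)$ from $\zeta_v$, for $i=1,\dots,m$. These points exist because $h(B)$ is compact, connected and of diameter at least $r$.

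Let $D_v$ and $D'_v$ be the closed Euclidean balls around $\zeta_v$ of radii $2s_{|v|}$ and $s_{|v|}$. The balls $D_v$ of the roots are disjoint. By the choice of $\lambda$, the balls $D_{v'}$ of the children $v'$ of $v$ are disjoint and lie in $D'_v$.

Let $b_v$ equal $1$ on $D'_v$, vanish outside $D_v$, and be affine in the radius in between. Put

$$\Theta_B=\sum_{|v|<T}s_{|v|}\,b_v\,\xi_v .$$

The annuli $D_v\setminus D'_v$ are disjoint, so

$$\operatorname{Lip}\Theta_B\le1,\qquad\|\Theta_B\|_\infty\le2r.\tag{8}$$

Next we select the solutions that this noise will hide. Let $\mathcal Y$ be a maximal $20r$-separated subset of $B(x,R/4)$. Assign to each $y\in\mathcal Y$ a tree whose root point lies within $5r$ of $h(y)$. For each leaf $v$ of that tree, Lemma 2(b) with $\zeta=\zeta_v$ gives a point $w_{y,v}\in A_0$. Put

$$B_{y,v}=B\big(w_{y,v},s_T/(4L)\big).$$

By (7), $d(w_{y,v},y)\le7r$, so $B_{y,v}\subseteq B(y,8r)\subseteq B(x,R/2)$. Applying $P(x)$ to the inequality in Lemma 2(b) gives

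$$\|h(X)-\zeta_v\|\le s_T/2\qquad(X\in B_{y,v}).\tag{9}$$

It follows that all the balls $B_{y,v}$ are disjoint. If the leaves $v,v'$ have a common ancestor of depth $t$, then (7) gives $d(w_{y,v},w_{y,v'})\le2s_t+s_T/2$. Hence

$$d(X,X')\le3s_t\qquad(X\in B_{y,v},\ X'\in B_{y,v'}).\tag{10}$$

The balls $B(y,20r)$ cover $B(x,R/4)$, and $B(y,20r)\subseteq B(w_{y,v},27r)$. Doubling therefore yields

$$\sum_{y\in\mathcal Y}\min_v\mu(B_{y,v})\ge C_\mu^{-3}\Big(\frac{\lambda^T}{108L}\Big)^Q\mu(B)\ge\kappa^T\mu(B).$$

Since $\mu$ has no atoms, we can choose Borel sets $E_{y,v}\subseteq B_{y,v}$, with positive measures depending only on $y$, such that their union $E_B$ satisfies

$$\mu(E_B)=\kappa^T\mu(B).\tag{11}$$

### The perturbation

Let $T_1\le T_2\le\dots$ list each integer $T\ge T_0$ exactly $\lceil\kappa^{-T}\rceil$ times. Then

$$\sum_k\kappa^{T_k}=\infty,\qquad\sum_k(\kappa/2)^{T_k}\le\tfrac18 .\tag{12}$$

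The first sum will ensure that solutions are hidden infinitely often. The second will control the Lipschitz constant.

We construct decreasing compact sets $A_k$ and decreasing open sets $U_k\supseteq A_k$. Stage $k$ also produces a finite family $\mathcal B_k$ of disjoint $T_k$-admissible balls in $U_k$, and the set $E_k=\bigcup_{B\in\mathcal B_k}E_B$. None of these choices depends on the random coefficients.

*Choice of balls.* Put $\delta_k=2^{-k}/(2L')$. Consider the finite partition of $A_k$ generated by $E_1,\dots,E_{k-1}$. In each part $\Omega$ of positive measure, choose a compact subset of measure greater than $\mu(\Omega)/2$. These subsets are at positive distance from each other.

By the Vitali and density theorems, we can choose finitely many disjoint small $T_k$-admissible balls $B=B(x,R)\subseteq U_k$ centred in these subsets, with the following properties. The balls belonging to $\Omega$ have total measure at least $\mu(\Omega)/2$, and each satisfies

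$$\mu(B\setminus\Omega)\le\tfrac12\kappa^{T_k}\mu(B),\qquad\|P(y)-P(x)\|\le\delta_k\quad(y\in A_k\cap B).$$

These balls form $\mathcal B_k$. By (11),

$$\mu(E_k\cap\Omega)\ge\tfrac14\kappa^{T_k}\mu(\Omega),\qquad\mu(E_k)\le\kappa^{T_k}\mu(U_1).\tag{13}$$

*Flattening.* For $B=B(x,R)\in\mathcal B_k$, apply Proposition 1(b) with $\delta=\delta_k$ to the set $\Phi(A_k\cap B)$ and to each vector $\mathbf e_i$ of an orthonormal basis of $V(x)^\perp$. With the resulting functions $\omega_i$, put

$$\tilde g_B(u)=\sum_i\big(\langle\mathbf e_i,u\rangle-\omega_i(u)\big)\mathbf e_i,\qquad g_B=\tilde g_B\circ\Phi .$$

For small $\eta$,

$$\|g_B-h\|_\infty\le s_{T_k}/4,\qquad\operatorname{Lip}g_B\le L'.\tag{14}$$

Also $L\|D\tilde g_B(\Phi(y))\|<2^{-k}$ on $A_k\cap B$, outside a set of arbitrarily small measure. Define the open set

$$U_{k+1}=U_k\setminus\bigcup_{B\in\mathcal B_k}\big\{y\in B:L\|D\tilde g_B(\Phi(y))\|\ge2^{-k}\big\}.$$

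Taking $\eta$ small enough, we can choose a compact $A_{k+1}\subseteq A_k\cap U_{k+1}$ with $\mu(A_k\setminus A_{k+1})\le2^{-k-1}\mu(A_1)$. This completes stage $k$.

The set $A=\bigcap_kA_k$ has measure at least $\mu(A_1)/2$. For $l\le k$, (13) gives

$$\mu\Big(A_{k+1}\setminus\bigcup_{i=l}^kE_i\Big)\le\big(1-\tfrac14\kappa^{T_k}\big)\,\mu\Big(A_k\setminus\bigcup_{i=l}^{k-1}E_i\Big).$$

By (12), **almost every point of $A$ lies in infinitely many $E_k$.**

For $B=B(x,R)$ put $\chi_B=\min\{1,(2-2d(\cdot,x)/R)_+\}$. Using independent coefficients for different balls, define

$$f_k=\sum_{B\in\mathcal B_k}\chi_B\,(\Theta_B\circ g_B),\qquad f=a\sum_kf_k .$$

The series converges uniformly by (8) and (12).

By (8), the pointwise Lipschitz constant of $f_k$ is at most $4(\kappa/2)^{T_k}+L'$ everywhere. It is at most $4(\kappa/2)^{T_k}+2^{-k}$ on $U_{k+1}$, and it is zero outside $U_k$. A point lies in $U_k\setminus U_{k+1}$ for at most one $k$. So every partial sum of the $f_k$ has pointwise Lipschitz constant at most $2+L'\le2L'$.

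Since $\mathbb M$ is geodesic, $f$ is $\varepsilon$-Lipschitz for every choice of coefficients in the unit ball. Summing functions on nested sets where the earlier terms are nearly flat is the device used in [1, 2, 9].

### The lower bound

Put $\theta=(\lambda\kappa/(4L'))^3$. Say that a run *stalls for $\ell$ steps* if $e_{j+\ell}\ge\theta^\ell e_j>0$ for some $j$.

**Lemma 3** *Fix a randomized method, a starting point, a ball $B\in\mathcal B_k$ and a point $y\in\mathcal Y$. Put $T=T_k$, and draw the solution $X$ from normalized $\mu$ on $\bigcup_vE_{y,v}$, independently of $f$ and the seed. Then the run stalls for $\lfloor T/2\rfloor$ steps with probability at least $1-2^{-T}$.*

*Proof.* Condition on the seed and on all coefficients outside the tree assigned to $y$. Let $F^\circ$ be $F$ with the coefficients of this tree set to zero. It is $2L$-Lipschitz.

The point $X$ determines a uniformly distributed leaf, and hence a branch $v_0,\dots,v_T$. By (9) and (14),

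$$\|g_B(X)-\zeta_{v_T}\|\le\tfrac34s_T.\tag{15}$$

Since also $\chi_B(X)=1$, we have $F(X)=Y_0$, where

$$Y_t=F^\circ(X)+a\sum_{i=t}^{T-1}s_i\,\xi_{v_i},\qquad0\le t\le T.$$

*Step 1: a comparison law.* By (10), there are points $c_v$, depending only on the node $v$, with $\|F^\circ(X)-c_{v_t}\|\le6Ls_t$. Thus $\|Y_t-c_{v_t}\|\le7Ls_t$. For $t<T$, given $X$ and $Y_{t+1},\dots,Y_T$, the vector $Y_t$ is uniform in a ball of radius $as_t$.

Define a second law $\mathbb Q$ as follows. The point $X$ keeps its law. Given $X$, the vectors $Y_0,\dots,Y_{T-1}$ and the coefficients off the branch are independent. Each of these $Y_t$ is uniform in the ball of radius $7Ls_t$ around $c_{v_t}$, and the coefficients off the branch are uniform in the unit ball. Finally, put $Y_T=F^\circ(X)$ and

$$\xi_{v_t}=\frac{Y_t-Y_{t+1}}{as_t}.$$

This defines a Lipschitz mapping $F$ with $F(X)=Y_0$, and therefore a run. Comparing densities gives

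$$\mathbb P\le C_*^T\,\mathbb Q.\tag{16}$$

*Step 2: the method rarely skips a level.* Say that $z$ *touches* $v$ if $z\in B$ and $g_B(z)\in D_v$. This is a closed condition. Let $j_t\le\infty$ be the first index at which the run touches $v_t$. Then $j_0\le\dots\le j_T$.

Let $\mathcal I_t$ be the $\sigma$-algebra generated by $v_t$, by $Y_0,\dots,Y_t$, and by the coefficients of the nodes that are neither ancestors of $v_t$ nor in the subtree rooted at $v_t$. These $\sigma$-algebras increase with $t$.

The vectors $Y_0,\dots,Y_t$ determine the coefficients of the proper ancestors of $v_t$. The terms from the subtree rooted at $v_t$ vanish at all points that do not touch $v_t$. By locality, $j_t$ and $z_{j_t}$ are therefore $\mathcal I_t$-measurable.

Under $\mathbb Q$, the conditional law given $X$ of the variables generating $\mathcal I_t$ depends only on $v_t$, for $t<T$. So, given $\mathcal I_t$, the node $v_{t+1}$ is uniform among the $m$ children of $v_t$. A point touches at most one child. Hence

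$$\mathbb Q(j_{t+1}=j_t<\infty\mid\mathcal I_t)\le1/m .$$

This event is $\mathcal I_{t+1}$-measurable. The $\mathbb Q$-probability that it occurs for at least $T/2$ values of $t$ is thus at most $2^Tm^{-T/2}$. By (16), the corresponding $\mathbb P$-probability is at most

$$\big(2C_*/\sqrt m\big)^T\le2^{-T}.$$

*Step 3: few skips force a stall.* Suppose that the event of Step 2 occurs for fewer than $T/2$ values of $t$, and put $\ell=\lfloor T/2\rfloor$. By (14) and (15), every point within $s_T/L'$ of $X$ touches $v_T$. So $e_j>s_T/L'$ for $j<j_T$.

If $j_T=\infty$, the errors decrease to a positive limit and the run stalls. Otherwise $j_T-j_0>T/2$, while $e_{j_0}\le2R$. Since $T\le3\ell$,

$$\frac{e_{j_0+\ell}}{e_{j_0}}\ge\frac{s_T}{2RL'}=\frac{(\lambda\kappa/2)^T}{2L'}\ge\theta^\ell.\qquad∎$$

*Proof of Theorem 4.* Consider the outcomes and solutions for which $\bar x\in E_k$ but the run does not stall for $\lfloor T_k/2\rfloor$ steps. By Lemma 3 and (13), this set has $(\mathbb P\times\mu)$-measure at most $(\kappa/2)^{T_k}\mu(U_1)$. These bounds are summable by (12).

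Almost every $\bar x\in A$ lies in infinitely many $E_k$. By the Borel–Cantelli lemma, almost surely, for almost every $\bar x\in A$, the run stalls for arbitrarily large numbers $\ell$ of steps. In particular all $e_j$ are positive.

If (4) failed for some $p$, there would be $0<\gamma<\theta^p$ and $j^*$ with $e_{j+p}\le\gamma e_j$ for $j\ge j^*$. Since the errors are nonincreasing, this gives

$$e_{j+\ell}\le\gamma^{\lfloor(\ell-j^*)/p\rfloor}e_j\qquad(j\ge0,\ \ell\ge j^*).$$

That excludes stalls for large $\ell$, a contradiction. ∎

## Euclidean Spaces

**Example 1** Let $\mathbb M=\mathbb R^n$ with Lebesgue measure. By Theorem 2, for every Lipschitz $F:\mathbb R^n\to\mathbb R^n$ and almost every regular solution, a close start reaches accuracy $\delta$ after

$$O\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)$$

evaluations. By Theorem 3, no method improves this order in $\delta$, even for arbitrarily small Lipschitz perturbations of the identity.

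For other doubling measures, super-linear solvability detects absolute continuity.

**Proposition 3** *Let $\mu$ be a doubling measure on $\mathbb R^n$. A method that is super-linear at $\mu$-almost every point for every bi-Lipschitz $F:\mathbb R^n\to\mathbb R^n$ exists if and only if $\mu$ is absolutely continuous.*

*Proof.* If $\mu$ is absolutely continuous, the identity makes every compact set a chart, and Theorem 2 applies.

Conversely, Theorem 4 with $\Phi$ the identity shows that such a method forces rectifiability. Let $(K,\varphi)$ be a chart of positive measure. By (2), the rescalings of $\varphi$ at a density point subconverge to a bi-Lipschitz embedding $\mathbb R^n\to\mathbb R^N$. So $N\ge n$, and $\varphi$ maps Lebesgue null sets to Lebesgue null sets. Hence $\mu|_K$ is absolutely continuous. ∎

## Manifolds and Fractals

**Example 2** Compact connected Riemannian manifolds are geodesic, doubling and rectifiable. So are compact $\mathrm{RCD}(K,N)$ spaces with $N<\infty$ [8, 10], although their singular points may be dense. On all these spaces, the bound of Example 1 holds at almost every regular solution of every Lipschitz equation.

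**Example 3** Suppose $\mu(B(x,r))\asymp r^s$ for small $r$, with $s\notin\mathbb N$. Every set of positive measure then has Hausdorff dimension $s$, so $\mathbb M_r=\emptyset$.

This covers the Sierpiński gasket, the Sierpiński carpet and the Vicsek tree, with their length metrics and Hausdorff measures. Their inclusions into the plane are bi-Lipschitz, so Theorem 4 applies. No method is super-linear almost everywhere for all bi-Lipschitz equations on any of these spaces. The Vicsek tree is a compact CAT(0) space, so nonpositive curvature does not suffice for super-linear root finding.

## Conclusions

Among geodesic doubling spaces that carry an almost everywhere regular equation, rectifiability is exactly the condition for super-linear root finding at almost every regular solution. On rectifiable spaces, Lipschitz continuity alone gives an explicit rate, and a Newton-type method attains the optimal order of complexity. On the others, no local method avoids arbitrarily long phases of at best linear convergence.

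The results count evaluations and do not charge for computations with the charts. They concern regular, hence isolated, solutions. The constants in the exponents of Theorems 2 and 3 are not matched. The slow phases in Theorem 4 may be sparse, so it does not decide which spaces allow the weaker R-super-linear convergence $e_j^{1/j}\to0$.
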